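# Cesàro Means of Bounded Orbits of Continuous Asymptotically Pseudocontractive Mappings: Convergence in Finite Dimensions and Counterexamples in Infinite Dimensions

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $S$ be a continuous self-mapping of a closed convex subset of a real Hilbert space. Suppose that $S$ has a bounded orbit and that $\limsup_n\langle S^nx-S^ny,x-y\rangle\le\|x-y\|^2$ for each pair $x,y$. In finite dimensions we prove that every orbit is asymptotic to an orbit in a closed convex set on which some power $S^N$ is an isometry. Consequently the Cesàro means of every orbit converge to a periodic point. No Lipschitz condition, uniformity or summability is required, and the limit need not be fixed. In every infinite-dimensional Hilbert space and for every $k\in(0,1)$, we construct a mapping whose iterates are all $k$-strict pseudocontractions, which has a unique fixed point, and whose Cesàro means fail to converge weakly on a nonempty open set.

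## 1. Introduction

Throughout, $C$ is a nonempty closed convex subset of a real Hilbert space $H$, and $S:C\to C$. A point $z$ is *periodic* if $S^Nz=z$ for some $N\ge1$. For $k\in[0,1)$, a mapping $T$ is a *$k$-strict pseudocontraction* if

$$\|Tx-Ty\|^2\le\|x-y\|^2+k\|(x-Tx)-(y-Ty)\|^2\tag{1}$$

for all $x,y$ in its domain.

**Definition 1** (see [2, 3]). The mapping $S$ is *asymptotically $k$-strict pseudocontractive in the intermediate sense* if there are nonnegative sequences $\gamma_n\to0$ and $c_n\to0$ such that

$$\|S^nx-S^ny\|^2\le(1+\gamma_n)\|x-y\|^2+k\|(x-S^nx)-(y-S^ny)\|^2+c_n\tag{2}$$

for all $x,y\in C$ and $n\ge1$.

The paper [1] solves systems of equilibria constrained by the fixed points of a uniformly continuous mapping of this kind. Both of its algorithms damp $S^n$ by a convex combination with the identity at every step. The first takes $\gamma_n$ and $c_n$ as input, and the second assumes that they are summable. Neither describes the iterates $S^nx$ themselves.

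For $k=0$ there is a classical description, which needs no information about $\gamma_n$ or $c_n$. In 1975, Baillon [5] proved that, for a nonexpansive $S$ on a bounded $C$, the Cesàro means

$$A_nx=\frac1n\sum_{j=1}^{n}S^jx$$

converge weakly to a fixed point. Bruck [6] showed that in this setting the orbit itself converges weakly exactly when $S^{n+1}x-S^nx\rightharpoonup0$. Hirano and Takahashi [7] extended Baillon's theorem to asymptotically nonexpansive mappings, and Oka [8] treated the intermediate sense. The convergence need not be strong, even for firmly nonexpansive mappings [9].

We know of no corresponding theorem for $k>0$. Here the distance from an orbit to a fixed point need not converge, so the usual proofs do not apply. We settle the convergence question for the means, with a positive result for the following much larger class.

**Definition 2.** The mapping $S$ is *pointwise asymptotically pseudocontractive* if

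$$\limsup_{n\to\infty}\,\langle S^nx-S^ny,x-y\rangle\le\|x-y\|^2\qquad\text{for all }x,y\in C.\tag{3}$$

Replacing $k$ by $1$ in (2) and expanding gives (3). The class also contains Schu's asymptotically pseudocontractive mappings [4].

In Section 3, $H$ is finite dimensional, and $S$ is continuous, satisfies (3) and has a bounded orbit. We show that $S$ is asymptotically a root of an isometry of a convex set. The means therefore converge to periodic points.

In Section 4, $H$ is infinite dimensional. We show that weak convergence can fail for every $k\in(0,1)$, even with $\gamma_n=c_n=0$. In fact, one component of an orbit can be any prescribed bounded sequence, up to a positive factor.

For nonexpansive dynamics, isometric behavior on limit sets goes back to Edelstein [10] and Dafermos and Slemrod [11]. Our proof also borrows idempotents from the Auslander–Ellis theory of proximal points, and the rescaling argument from the proof of Cartan's closed subgroup theorem.

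## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $P_C$ for the metric projection onto $C$.

**Lemma 3** (see [12]). *A mapping $T$ satisfies (1) at a pair $x,y$ if and only if $kI+(1-k)T$ does not increase the distance between $x$ and $y$. In particular, (1) holds at $x,y$ if it holds at all consecutive pairs of a finite subdivision of $[x,y]$.*

*Proof.* Apply the identity
$$\|ku+(1-k)v\|^2=k\|u\|^2+(1-k)\|v\|^2-k(1-k)\|u-v\|^2$$
with $u=x-y$ and $v=Tx-Ty$. The last assertion follows from the triangle inequality. ∎

**Lemma 4.** *If $k\in(0,1)$ and $T:C\to C$ is a $(k/2)$-strict pseudocontraction, then $TP_C$ is a $k$-strict pseudocontraction on $H$.*

*Proof.* Put $u=x-y$, $p=P_Cx-P_Cy$ and $v=TP_Cx-TP_Cy$. Firm nonexpansiveness of $P_C$ gives $\|p\|^2\le\|u\|^2-\|u-p\|^2$. Hence
$$\|v\|^2\le\|p\|^2+\tfrac k2\|p-v\|^2\le\|u\|^2-(1-k)\|u-p\|^2+k\|u-v\|^2.\qquad∎$$

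**Lemma 5** (Ellis–Numakura; see [13]). *There is a nonprincipal ultrafilter $\mathcal U$ on $\mathbb N$ such that every bounded sequence $(b_n)$ in $\mathbb R^d$ satisfies*
$$\lim_{n\to\mathcal U}\lim_{m\to\mathcal U}b_{n+m}=\lim_{n\to\mathcal U}b_n.$$

A limit along $\mathcal U$ is always a cluster point of the sequence.

**Lemma 6.** *Let $M\subset\mathbb R^d$ be nonempty, closed and convex, and let $T:M\to M$ be an isometry with bounded orbits. Then $T$ is affine, and the Cesàro means of each orbit converge to a fixed point of $T$.*

*Proof.* A Euclidean isometry of a convex set preserves convex combinations, so it extends to an affine isometry of the affine hull. Any cluster point of the means of a bounded orbit is fixed. Taking such a point as the origin makes $T$ orthogonal, and von Neumann's mean ergodic theorem applies. ∎

## 3. Convergence Theorem in Finite Dimensions

In this section $H=\mathbb R^d$, and $S:C\to C$ is continuous and satisfies (3). For a pair $x,y\in C$, write $\Delta_n=S^nx-S^ny$, and let $W(x,y)$ be the set of cluster points of $(\Delta_n)$.

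**Lemma 7.** *The sequence $(\Delta_n)$ is bounded, and*

$$\langle w',w\rangle\le\|w\|^2\qquad\text{for all }w,w'\in W(x,y).\tag{4}$$

*Proof.* Condition (3), applied to $S^nx$ and $S^ny$, gives
$$\limsup_{m\to\infty}\,\langle\Delta_m,\Delta_n\rangle\le\|\Delta_n\|^2\qquad(n\ge0).$$
Suppose that $\|\Delta_{m_j}\|\to\infty$. Passing to a subsequence, we have $\Delta_{m_j}/\|\Delta_{m_j}\|\to e$ for a unit vector $e$. Then $\langle e,\Delta_n\rangle\le0$ for every $n$, which is false for $n=m_j$ with $j$ large. Thus $(\Delta_n)$ is bounded. Taking subsequential limits, first in $m$ and then in $n$, gives (4). ∎

Inequality (4) forces cluster points of very different lengths to point in different directions. Only finitely many such directions fit in $\mathbb R^d$, and this will replace a Lipschitz hypothesis.

**Lemma 8.** *For each $b>0$ there is a function $\theta_b:(0,\infty)\to(0,\infty)$, with $\theta_b(t)\to0$ as $t\downarrow0$, such that for all $x,y\in C$ with $\sup_{n\ge0}\|S^ny\|\le b$,*
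$$\liminf_n\|\Delta_n\|<t\quad\Longrightarrow\quad\limsup_n\|\Delta_n\|\le\theta_b(t).$$

*Proof.* Define
$$\omega(t)=\sup\{\|Su-Sv\|:u,v\in C,\ \|v\|\le b,\ \|u-v\|\le t\},$$
with $\sup\emptyset=0$. By uniform continuity on compact sets, $\omega$ is finite and tends to zero with $t$. Put $q=3^d$ and
$$t_0=t,\qquad t_{i+1}=2\max\{t_i,\omega(t_i)\},\qquad\theta_b(t)=t_q.$$
Then $\theta_b(t)\to0$ as $t\downarrow0$.

Suppose that $\liminf\|\Delta_n\|<t_0$ and $\limsup\|\Delta_n\|>t_q$. For each $i\in\{0,\dots,q\}$, there are infinitely many $n$ with $\|\Delta_n\|\le t_i<\|\Delta_{n+1}\|$. At those times $\|\Delta_{n+1}\|\le\omega(t_i)$. Hence there is $w_i\in W(x,y)$ with
$$t_i\le\|w_i\|\le t_{i+1}/2.$$
For $i<j$, (4) gives $\langle w_j,w_i\rangle\le\frac12\|w_i\|\|w_j\|$. The $q+1$ unit vectors $w_i/\|w_i\|$ are therefore at mutual distance at least $1$. The open balls of radius $1/2$ about them are disjoint and lie in a ball of radius $3/2$. Comparing volumes gives $q+1\le3^d$, a contradiction. ∎

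**Theorem 9.** *Let $C\subset\mathbb R^d$ be nonempty, closed and convex. Let $S:C\to C$ be continuous and pointwise asymptotically pseudocontractive, with at least one bounded orbit. Then there are a nonempty closed convex set $M\subset C$ and an integer $N\ge1$ with the following properties.*

*(i) $S$ maps $M$ homeomorphically onto itself, and $S^N$ is an isometry on $M$.*

*(ii) For each $x\in C$ there is exactly one point $Ex\in M$ such that $\|S^nx-S^nEx\|\to0$.*

*(iii) For each $x\in C$, the means $A_nx$ converge to a point $z\in M$ with $S^Nz=z$.*

*(iv) If the set of cluster points of $(S^nx)$ is connected, then $Sz=z$.*

*Proof.* All orbits are bounded by Lemma 7. The argument has five steps.

*Step 1. We construct $M$ and prove (ii).* Set
$$Ex=\lim_{n\to\mathcal U}S^nx,\qquad M=E(C).$$
Continuity of the iterates and Lemma 5 give $ES=SE$ and $E^2=E$. Thus $M$ is the fixed point set of $E$, and $S(M)\subset M$.

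The limit of $S^nx-S^nEx$ along $\mathcal U$ is $Ex-E^2x=0$. Lemma 8, with $t\downarrow0$, shows that the whole sequence tends to zero.

If $x,y\in M$, then $\Delta_n=\lim_{m\to\mathcal U}\Delta_{n+m}$. Consequently

$$\Delta_n\in W(x,y)\qquad(x,y\in M,\ n\ge0).\tag{5}$$

In particular, two points of $M$ with asymptotic orbits coincide. This proves (ii).

*Step 2. The set $M$ is closed and convex.* Let $x,y\in M$, and suppose that the orbit of $y$ is bounded by $b$. By (5) and Lemma 8,

$$\|x-y\|<t\quad\Longrightarrow\quad\sup_{n\ge0}\|S^nx-S^ny\|\le\theta_b(t).\tag{6}$$

Fixing $y$ shows that the orbits of any bounded subset of $M$ are uniformly bounded. Applying (6) again shows that the iterates are uniformly equicontinuous on that subset.

Let $x_j\in M$ converge to $x\in C$. Given $\varepsilon>0$, we have $\|S^nx_j-S^nx_i\|\le\varepsilon$ for all $n$ and all large $i,j$. Let $i\to\infty$, and then let $n\to\mathcal U$. This gives $\|x_j-Ex\|\le\varepsilon$ for large $j$. Hence $Ex=x$, and $M$ is closed.

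For $y\in C$ and $p\in M$, (3) gives $\langle Ey-p,y-p\rangle\le\|y-p\|^2$, or equivalently
$$\langle y-Ey,y-p\rangle\ge0.$$
This inequality extends to $p\in\operatorname{conv}M$. If $y$ lies in the relative interior of $\operatorname{conv}M$, we may take $p=y+t(y-Ey)$ for small $t>0$, and we obtain $Ey=y$. So the closed set $M$ contains the relative interior of its convex hull, and is therefore convex.

*Step 3. The iterates generate a compact group on $M$.* Let $G$ be the closure of $\{S^n|_M:n\ge0\}$ for uniform convergence on bounded sets. By Step 2 and the Arzelà–Ascoli theorem, $G$ is a compact metrizable commutative semigroup with continuous composition.

In $G$ we have $\lim_{n\to\mathcal U}S^n=I$, so $\lim_{n\to\mathcal U}S^{n-1}$ is an inverse of $S$. By compactness, the invertible elements of $G$ form a closed set. Thus $G$ is a group.

Write $v_g(x)=gx-x$ for $g\in G$. By (4) and (5), all $x,y\in M$ satisfy
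$$\langle\Delta_n,\Delta_0\rangle\le\min\{\|\Delta_0\|^2,\|\Delta_n\|^2\}.$$
Rearranging and passing to the closure, we find

$$-\|v_g(x)-v_g(y)\|^2\le\langle v_g(x)-v_g(y),x-y\rangle\le0\qquad(g\in G).\tag{7}$$

*Step 4. The closed subgroup $G_1$ of isometries in $G$ is open.* We may assume that $M$ is not a singleton. After a translation and a dilation, its affine hull is a subspace $V$, and $M$ contains $e_0=0$ and an orthonormal basis $e_1,\dots,e_m$ of $V$. Put
$$|g|=\max_{0\le i\le m}\|v_g(e_i)\|,$$
and define an affine mapping of $V$ by
$$\ell_g(x)=\sum_{i=1}^m\Big(\langle v_g(e_i),e_i\rangle-\langle v_g(e_i)-v_g(0),x\rangle\Big)e_i.$$
Then $\|\ell_g(x)\|\le\sqrt m\,|g|(1+2\|x\|)$. For $x\in M$, the $i$th coordinate of $v_g(x)-\ell_g(x)$ equals
$$\langle v_g(x)-v_g(0),x\rangle-\langle v_g(x)-v_g(e_i),x-e_i\rangle.$$
Hence (7) yields

$$\|v_g(x)-\ell_g(x)\|\le2\sqrt m\,\big(\|v_g(x)\|+|g|\big)^2.\tag{8}$$

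If $|g|=0$, then (8) says that $\|v_g(x)\|$ is either zero or at least $1/(2\sqrt m)$. Since $M$ is connected and $v_g(0)=0$, it follows that $g=I$. By compactness, $|g_j|\to0$ therefore implies $g_j\to I$ in $G$.

Suppose that $G_1$ is not open. Choose $g_j\notin G_1$ with $g_j\to I$, and replace each $g_j$ by a minimizer of $|\cdot|$ on the compact coset $g_jG_1$. Then $\varepsilon_j=|g_j|$ is positive, $\varepsilon_j\to0$, and still $g_j\to I$.

On each bounded subset of $M$, $v_{g_j}$ tends uniformly to zero. Absorbing the quadratic term in (8) gives first $v_{g_j}=O(\varepsilon_j)$ and then $v_{g_j}-\ell_{g_j}=O(\varepsilon_j^2)$. Along a subsequence, the affine mappings $\ell_{g_j}/\varepsilon_j$ converge to an affine mapping $\xi$. Thus
$$g_jx=x+\varepsilon_j\xi(x)+o(\varepsilon_j)$$
uniformly on bounded subsets of $M$. Dividing (7) by $\varepsilon_j$ gives $\langle\xi(x)-\xi(y),x-y\rangle=0$ on $M$. Since $M$ has interior in $V$, the linear part of $\xi$ is skew-symmetric. Its flow $(\phi_t)$ consists of isometries of $V$.

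Every bounded subset of $M$ lies in a bounded $G$-invariant set $D\subset M$. For such a set,
$$\eta_j:=\sup_{x\in D}\|g_jx-\phi_{\varepsilon_j}x\|=o(\varepsilon_j).$$
Since $\phi_{\varepsilon_j}$ is an isometry, induction gives $\|g_j^nx-\phi_{n\varepsilon_j}x\|\le n\eta_j$ on $D$. Taking $n=\lfloor t/\varepsilon_j\rfloor$ shows that $\phi_t|_M\in G_1$ for every $t\ge0$.

It follows that $h_j=(\phi_{\varepsilon_j}|_M)^{-1}g_j$ belongs to $g_jG_1$. However,
$$|h_j|=\max_i\|g_je_i-\phi_{\varepsilon_j}e_i\|=o(\varepsilon_j),$$
which contradicts the minimality of $|g_j|$. Thus $G_1$ is open.

*Step 5. We prove (i), (iii) and (iv).* An open subgroup of a compact group has finite index. If $N$ is the index of $G_1$, then $S^N|_M\in G_1$, which proves (i).

Put $y=Ex$. By Lemma 6, the means of the $S^N$-orbit of $S^ry$ converge to a fixed point $z_r\in M$ of $S^N$, for $0\le r<N$. Hence $A_ny$ converges to $z=N^{-1}\sum_rz_r$, and so does $A_nx$ by (ii). Since $S^N$ is affine on $M$, we have $S^Nz=z$.

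For (iv), the cluster set of $(S^nx)$ is $Gy$, which is a finite disjoint union of compact $G_1$-orbits. If it is connected, then $Sy=hy$ for some $h\in G_1$. As $h$ is affine and commutes with $S$,
$$hz=\lim_nA_n(hy)=\lim_nA_n(Sy)=z.$$
The element $g=h^{-1}S$ fixes $y$, and hence fixes $Gy$ pointwise. By (7), $\langle w-gw,w-p\rangle\ge0$ for $w\in M$ and $p\in Gy$. Averaging over the orbit gives the same inequality for $p=z$. Take $w=z+t(gz-z)$, divide by $t$, and let $t\downarrow0$. We obtain $gz=z$, so $Sz=hgz=z$. ∎

**Corollary 10.** *Assume the hypotheses of Theorem 9.*

*(a) If every periodic point of $S$ is fixed, then $A_nx$ converges to a fixed point for every $x\in C$.*

*(b) If $\liminf_n\|S^{n+1}x-S^nx\|=0$, then $S^nx$ converges to a fixed point.*

*Proof.* Part (a) follows from (iii). In (b), Lemma 8 shows that the orbits of $x$ and $Sx$ are asymptotic. By (ii), $Ex=ESx=SEx$ and $S^nx\to Ex$. ∎

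The period in Theorem 9 cannot be removed, or even bounded in terms of $d$ and $k$.

**Example 11.** Fix $N\ge2$ and $k\in(0,1)$. Let $Q$ be the rotation of $\mathbb R^2$ through $2\pi/N$, and let $p=(1,0)$. Choose a smooth compactly supported function $\chi$ with $\chi(p)=1$ that vanishes at $0,Qp,\dots,Q^{N-1}p$. For small $\varepsilon>0$, the mapping $\Psi(x)=x+\varepsilon\chi(x)p$ is a diffeomorphism. Set $S=\Psi Q\Psi^{-1}$.

For $0<j<N$ we have $\|kI+(1-k)Q^j\|<1$, and the derivative of $S^j$ tends uniformly to $Q^j$ as $\varepsilon\to0$. Also $S^N=I$. By Lemma 3, all iterates are $k$-strict pseudocontractions when $\varepsilon$ is small. The means of the orbit of $\Psi(p)$ converge to $\varepsilon p/N$. This point, like every nonzero point, has least period $N$.

## 4. Failure of Weak Convergence in Infinite Dimensions

Every infinite-dimensional Hilbert space can be written as $X\oplus Y$, where $X=\ell^2(\mathbb Z)$ and $Y\ne\{0\}$. Let $(e_i)$ be the standard basis of $X$, and let $U$ be the shift $Ue_i=e_{i+1}$.

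**Theorem 12.** *Let $H=X\oplus Y$ and $k\in(0,1)$. Let $(a_n)_{n\in\mathbb Z}$ be any sequence in the closed unit ball of $Y$. There is a mapping $S:H\to H$ with bounded range and the following properties.*

*(i) Every iterate $S^n$ is a $k$-strict pseudocontraction.*

*(ii) The origin is fixed and is the only periodic point.*

*(iii) For each $x\in H$ there are $u\in X$, $i\in\mathbb Z$ and $\tau\ge0$ such that*
$$S^nx=(U^nu,\ \tau a_{n+i})\qquad(n\ge1).$$
*For all $x$ in a nonempty open set, one can take $i=0$ and $\tau>0$.*

The construction starts from a convex set with a conical vertex at each $e_i$ and gradually sharpens these vertices into line segments. The retraction onto the sharpened set may expand one direction slightly. Every power of the shift moves that direction by a definite amount, so the last term of (1) absorbs the expansion. The sequence $(a_n)$ is then attached to the line segments.

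*Proof.* Put $\kappa=k/2$ and $\varepsilon=10^{-5}\kappa$.

*Step 1. We construct a retraction.* Choose a smooth nondecreasing function $\psi:\mathbb R\to[0,1]$ that equals $0$ on $(-\infty,-1]$ and $1$ on $[0,\infty)$. Set
$$\rho(s)=2s\,\psi\big(b\log(10s)\big)\quad(s>0),\qquad\rho(0)=0.$$
We have $\rho'=2\psi+2b\psi'$ and $s\rho''=2b\psi'+2b^2\psi''$. Thus, for a sufficiently small $b>0$,

$$0\le\rho(s)\le2s,\qquad0\le\rho'(s)\le3,\qquad|\rho''(s)|\le\varepsilon/s.\tag{9}$$

Moreover $\rho(s)=2s$ for $s\ge1/10$, and $\rho=0$ on $[0,\delta]$, where $\delta=e^{-1/b}/10$.

For $y\in X$, put $s_i(y)=1-y_i$ and $r_i(y)=\|y-y_ie_i\|$. Define
$$K=\{y:r_i(y)\le2s_i(y)\text{ for all }i\},$$
$$Z=\{y\in K:r_i(y)\le\rho(s_i(y))\text{ for all }i\}.$$
Both sets are closed and shift invariant, and $K$ is convex. Letting $i\to\infty$ shows that $\|y\|\le2$ on $K$. We shall use the implication

$$r_i\le2s_i,\quad s_i\le\tfrac1{10}\quad\Longrightarrow\quad s_j\ge\tfrac45,\quad r_j\le\tfrac65<\rho(s_j)\quad(j\ne i).\tag{10}$$

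It follows from $|y_j|\le r_i\le1/5$ and $\|y\|\le6/5$.

Let $y\in K\setminus Z$. By (10), exactly one index $i$ violates the condition defining $Z$. Write
$$y=(1-s)e_i+rw,\qquad\|w\|=1,\quad w\perp e_i,$$
where $0<s<1/10$ and $\rho(s)<r\le2s$. Consider the equation

$$\sigma-\big(r-\rho(\sigma)\big)\rho'(\sigma)=s,\qquad\sigma\ge s.\tag{11}$$

Its left side is at most $s$ at $\sigma=s$. Its derivative is
$$1+\rho'(\sigma)^2-(r-\rho(\sigma))\rho''(\sigma)\ge1-2\varepsilon,$$
because $r$ and $\rho(\sigma)$ both lie in $[0,2\sigma]$. Thus (11) has a unique solution.

The number $t=r-\rho(\sigma)$ is positive. This is clear if $\sigma=s$, and otherwise it follows from $\sigma-s=t\rho'(\sigma)$. Hence $\rho(\sigma)<1/5$, so $\sigma<1/10$. Define
$$Ry=(1-\sigma)e_i+\rho(\sigma)w.$$
By (10), $Ry\in Z$. Set $Ry=y$ on $Z$. Then $R^2=R$ and $RU=UR$.

The solution of (11) is bounded and unique, so it depends continuously on $(s,r)$. By the implicit function theorem, $R$ is loc(ally the restriction of a smooth mapping on $K\setminus Z$. Also,
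$$\|Ry-y\|=t\sqrt{1+\rho'(\sigma)^2}\le4\big(r-\rho(s)\big)\le16\operatorname{dist}(y,Z),$$
since $r_i-\rho(s_i)$ is $4$-Lipschitz on $K$ and nonpositive on $Z$. Therefore $R$ is continuous on $K$.

*Step 2. We estimate the derivative.* Let $L$ be the derivative of $R$ at $y\in K\setminus Z$. We claim that

$$\|Lv\|^2\le\|v\|^2+\kappa\|v-U^nLv\|^2\qquad(v\in X,\ n\ge1).\tag{12}$$

Let $\Pi$ be the orthogonal projection onto $\{e_i,w\}^\perp$. With $\rho,\rho',\rho''$ evaluated at $\sigma$, put
$$q=\frac{-e_i+\rho'w}{\sqrt{1+\rho'^2}},\qquad\mu=\frac{1+\rho'^2}{1+\rho'^2-t\rho''},\qquad\beta=\frac tr\in(0,1].$$
The derivatives of $s$, $r$ and $w$ in the direction $v$ are $-v_i$, $\langle v,w\rangle$ and $\Pi v/r$. By (11), that of $\sigma$ is
$$\frac{\langle v,-e_i+\rho'w\rangle}{1+\rho'^2-t\rho''}.$$
Consequently
$$Lv=\mu\langle v,q\rangle q+(1-\beta)\Pi v.$$
Since $r\le2\sigma$, (9) gives $|t\rho''|\le2\varepsilon\beta$. Thus
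$$|\mu-1|\le4\varepsilon\beta,\qquad\mu^2-1\le9\varepsilon\beta.$$
Write $v=\alpha q+v'$ with $v'\perp q$. Using $\Pi q=0$ and $1-(1-\beta)^2\ge\beta$, we obtain

$$\|Lv\|^2-\|v\|^2\le\beta\big(9\varepsilon\alpha^2-\|v'\|^2\big).\tag{13}$$

This proves (12) unless $\|v'\|<3\sqrt\varepsilon\,|\alpha|$.

For the remaining case, note that $q_i^2\ge1/10$. Telescoping and the Cauchy–Schwarz inequality give
$$\frac1{10}\le\sum_{j\ge0}\big(q_{i+jn}^2-q_{i+(j+1)n}^2\big)\le\|q-U^nq\|\,\|q+U^nq\|\le2\|q-U^nq\|.$$
It follows that
$$\begin{aligned}\|v-U^nLv\|&\ge|\alpha|\,\|q-U^nq\|-2\|v'\|-|\mu-1|\,|\alpha|\\&\ge|\alpha|\Big(\frac1{20}-6\sqrt\varepsilon-4\varepsilon\Big)\ge\frac{|\alpha|}{40}.\end{aligned}$$
Since $\kappa/1600\ge9\varepsilon$, (13) again implies (12).

*Step 3. Each $U^nR$, $n\ge1$, is a $\kappa$-strict pseudocontraction on $K$.* Put $F=\kappa I+(1-\kappa)U^nR$. By (12) and Lemma 3, the derivative of $F$ has norm at most $1$ on $K\setminus Z$. On $Z$, the mapping $F$ coincides with the nonexpansive linear mapping $\kappa I+(1-\kappa)U^n$.

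Take $y,y'\in K$. If $[y,y']$ misses $Z$, integration gives $\|Fy-Fy'\|\le\|y-y'\|$. Otherwise, let $p$ and $p'$ be the first and last points of this segment in $Z$. Integration and continuity give the nonexpansive estimate for $(y,p)$ and $(p',y')$, and the linear formula gives it for $(p,p')$. Adding these estimates shows that $F$ is nonexpansive. Lemma 3 proves the claim.

*Step 4. We insert the sequence $(a_n)$.* On $C=K\times Y$, define
$$S_0(y,z)=\big(URy,\ f(URy)\big),\qquad f(y)=\sqrt\kappa\sum_i\big(\delta-s_i(y)\big)_+a_i.$$
By (10), at most one term of the sum is nonzero. Since $R^2=R$ and $RU=UR$,
$$S_0^n(y,z)=\big(U^nRy,\ f(U^nRy)\big)\qquad(n\ge1).$$

Cover $K$ by the convex sets
$$K_i=\{y\in K:s_i(y)\le\delta\},\qquad K_*=\{y\in K:s_i(y)\ge\delta\text{ for all }i\}.$$
The inequality $\sigma\ge s$ and (10) show that $R(K_*)\subset K_*$. Hence

$$S_0^n(y,z)=(U^nRy,0)\qquad(y\in K_*).\tag{14}$$

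By Step 3, this is a $\kappa$-strict pseudocontraction on $K_*\times Y$.

On $K_i$ we have $\rho(s_i)=\rho'(s_i)=0$, so $Ry=y_ie_i$. Therefore

$$S_0^n(y,z)=\big(y_ie_{i+n},\ \sqrt\kappa\,(\delta-1+y_i)a_{i+n}\big)\qquad(y\in K_i).\tag{15}$$

If two points of $K_i\times Y$ have difference $\Delta=(v,\zeta)$, their images have difference $\Delta'=v_i(e_{i+n},\sqrt\kappa\,a_{i+n})$. The $e_i$-coordinate of both $\Delta$ and $\Delta-\Delta'$ is $v_i$. Thus
$$\|\Delta'\|^2\le(1+\kappa)v_i^2\le\|\Delta\|^2+\kappa\|\Delta-\Delta'\|^2.$$

A segment in $K$ meets only finitely many sets $K_i$, because its endpoints have only finitely many coordinates of size at least $9/10$. It therefore splits into finitely many subsegments, each contained in $K_*$ or in one $K_i$. By Lemma 3, every $S_0^n$ is a $\kappa$-strict pseudocontraction on $C$.

*Step 5. We extend the mapping to $H$.* Put $S=S_0P_C$. Its range is bounded, and $S^n=S_0^nP_C$. Lemma 4 gives (i).

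If $(y,z)$ is periodic, then $y\in Z$ and $U^ny=y$ for some $n\ge1$. Hence $y=0$, and (14) gives $z=0$. The origin is fixed, so (ii) holds.

Formulas (14) and (15) give (iii). The required open set is
$$\{(y,z):s_0(P_Ky)<\delta\},$$
which contains $(e_0,0)$. ∎

**Corollary 13.** *Let $H$ be infinite dimensional and $k\in(0,1)$. Each of the following occurs for some mapping $S:H\to H$ with bounded range that satisfies (i) and (ii) of Theorem 12.*

*(a) We have $S^{n+1}x-S^nx\rightharpoonup0$ for every $x$, but $(A_nx)$ fails to converge weakly on a nonempty open set.*

*(b) A regular matrix summation method, prescribed in advance, fails to sum $(S^nx)$ weakly on a nonempty open set.*

*(c) On a nonempty open set, every orbit converges weakly to a point that is not periodic.*

*Proof.* Fix a unit vector $a\in Y$, and recall that $U^nu\rightharpoonup0$ for every $u\in X$.

For (a), take $a_n=\sin(\log n)\,a$ for $n\ge1$, and $a_n=0$ otherwise. Then $a_{n+1}-a_n\to0$. Comparison with an integral gives
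$$\frac1n\sum_{j=1}^n\sin(\log j)=\frac{\sin(\log n)-\cos(\log n)}2+o(1),$$
which does not converge.

For (b), use Steinhaus's theorem [14]: every regular matrix method fails to sum some sequence of zeros and ones. Multiply such a sequence by $a$.

For (c), take $a_n=a$ for all $n$. The weak limit $(0,\tau a)$ is nonzero, and hence is not periodic. ∎

**Corollary 14.** *Fix $k\in(0,1)$. For a real Hilbert space $H$, the following are equivalent. In (b) and (c), the domain is an arbitrary nonempty closed convex subset of $H$.*

*(a) $H$ is finite dimensional.*

*(b) For every continuous self-mapping that satisfies (3) and has a bounded orbit, all sequences of Cesàro means converge strongly.*

*(c) For every uniformly continuous self-mapping that satisfies Definition 1 and has a fixed point, all sequences of Cesàro means converge weakly.*

*Proof.* Theorem 9 gives (a)⇒(b), and (b)⇒(c) is immediate. The mapping in Corollary 13(a) is Lipschitz continuous by Lemma 3, which gives (c)⇒(a). ∎

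**Remark 15.** We compare these results with the earlier theory and record their limits.

(i) The mappings of Theorem 12 satisfy the assumptions on $S$ in [1, Theorems 23 and 28], with $\gamma_n=c_n=0$. They restrict to self-mappings of a closed ball, and all their iterates are $(1+k)/(1-k)$-Lipschitz. Thus the theorems of Baillon and Bruck do not extend to any positive $k$, however small.

(ii) Theorem 9 includes the nonstrict case $k=1$. It shows that, for a continuous mapping with a bounded orbit in finite dimensions, the Cesàro limit can miss the fixed point set only if there is a periodic orbit of length at least two.

(iii) We do not decide whether $\|S^{n+1}x-S^nx\|\to0$ forces weak convergence of a bounded orbit under Definition 1 in infinite dimensions. Corollary 13(a) concerns weak asymptotic regularity only.
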